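\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\HD}{H\!D}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{The Half-Space Depth of a Markov Path:\\ Sharp Asymptotics and a Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Half-Space Depth of a Markov Path}
\institute{}
\maketitle

\begin{abstract}
This article determines Tukey's half-space depth of a whole trajectory of a Markov chain, viewed as a point of $\R^{nd}$. When the transition density is bounded above and below on a convex body, we give a formula that is accurate within a constant factor for all interior paths of all lengths, and within a factor $1+o(1)$ for typical long paths. It expresses the depth as a product of depths of the successive transitions, whose memory of the past fades exponentially fast. The truncation of order one is a Markovian path depth in the sense of Fern\'andez and Cl\'emen\c{c}on. For analytic kernels on an interval, we show that no formula of order one is asymptotically exact unless the states are independent. We also prove a Shannon--McMillan--Breiman theorem for the half-space depth, which covers queues and nonlinear autoregressions. These results yield the limit law of the depth as an anomaly score and the number of training paths that its empirical version requires.
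\end{abstract}

\section{Introduction}\label{sec:intro}

Sample paths of Markov chains are among the most common forms of dependent data, and many monitoring tasks amount to deciding how central or how atypical a given path is. For points of $\R^d$, the reference answer is the \textit{half-space depth} of \cite{Tukey}. It applies verbatim to a path with $n$ transitions, regarded as a point of $\R^{nd}$, but it seems of little use there. Its computation from a sample is NP-hard when the dimension varies \cite{JP}, and in infinite dimension it vanishes almost surely for many usual laws \cite{DGC,KZ,CC}. Fern\'andez and Cl\'emen\c{c}on \cite{FC} therefore introduced a \textit{Markovian path depth}, the geometric mean of the depths of the successive transitions. Their definition is easy to interpret and to compute. It leaves open how this quantity relates to the centrality of the path within its own distribution.

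We answer this question by determining the half-space depth $T_\Pi(\x)$ of the whole path $\x=(x_0,\ldots,x_n)$. For a transition density bounded above and below on a convex body, we prove that
\begin{equation}\label{eq:intro}
T_\Pi(\x)=\frac{1+o(1)}{\sqrt{2\pi}\,\sigma(\x)}\prod_{i=1}^n G(x_i\mid x_0,\ldots,x_{i-1})\qquad\text{as }\sigma(\x)\to\infty,
\end{equation}
uniformly over paths. The quantity $\sigma(\x)$ is of order $\sqrt n$ for typical paths. Each factor $G$ is a depth function of $x_i$, obtained by convex optimization, and it depends on $x_{i-k}$ only through a term exponentially small in $k$. The normalized depth $T_\Pi^{1/n}$ is thus itself, asymptotically, a geometric mean of transition depths. It has a non-degenerate limit, and this limit determines the kernel. Keeping one step of memory gives back the construction of \cite{FC}, applied to a particular base depth. For analytic kernels on an interval, we show that one step suffices only in the i.i.d.\ case. Finally, the almost sure convergence of $T_\Pi^{1/n}$ is established under much weaker conditions, which allow unbounded state spaces and atoms, and for stationary ergodic inputs that need not follow the model.

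The link between half-space depth and large deviations comes from the theory of random polytopes. It goes back to \cite{DFM} for the cube and was developed for other product measures in \cite{GG,BP}, and for log-concave measures in \cite{BGP,BC}. The closest result we know is that of \cite{Pafis}: for the uniform law on a convex body of $\R^m$, the Cram\'er transform determines the depth within a factor $O(\sqrt m)$. The law of a Markov path is in general neither a product nor log-concave. To our knowledge, the exact prefactor in \eqref{eq:intro} is new even for the cube. Expansions of this form are classical for a \textit{single} half-space, see \cite{BR}, and \cite{DS} for inhomogeneous chains. The depth is an infimum over all half-spaces, including those along which no Gaussian approximation holds, and typical paths come arbitrarily close to the boundary of the state space. Our estimates are uniform in both respects.

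The article is organized in the following way. Section \ref{sec:background} recalls the depths involved and states the assumptions on the chain. The main results are presented in section \ref{sec:main} and their consequences for anomaly detection in section \ref{sec:anomaly}. Section \ref{sec:conclusion} discusses their limits. All proofs are given in the Appendix.

\section{Background and Preliminaries}\label{sec:background}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\Rightarrow$ for convergence in law, $\Phi$ for the standard normal cdf, and $x_a^b=(x_a,\ldots,x_b)$.

\subsection{Statistical Depth}

Let $R$ be a finite nonzero measure on $\R^m$. The half-space depth of $y\in\R^m$ is
\[
\HD_R(y)=\inf_{u\in\R^m}R\{z:\ \langle u,z-y\rangle\geq0\}.
\]
Call a probability measure $Q$ \textit{admissible} for $R$ if it has bounded support and a bounded density w.r.t.\ $R$. With $K(Q|R)=\int\log(dQ/dR)\,dQ$, set
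\begin{equation}\label{eq:I}
I_R(y)=\inf\{K(Q|R):\ Q\text{ admissible with mean }y\}.
\end{equation}
For a probability $R$, the function $e^{-I_R}$ is affine invariant, log-concave and at most $1$. We refer to it as the \textit{entropic depth}.

Suppose that $R$ has bounded support and that $y$ is interior to the convex hull of this support. Put $\Lambda(\theta)=\log\int e^{\langle\theta,z\rangle}R(dz)$. There is a unique $\theta$ for which the \textit{tilted law} $e^{\langle\theta,z\rangle-\Lambda(\theta)}R(dz)$ has mean $y$, and this law attains the infimum \eqref{eq:I}. Hence $I_R$ is the Cram\'er transform
\begin{equation}\label{eq:cramer}
I_R(y)=\max_{\theta\in\R^m}\{\langle\theta,y\rangle-\Lambda(\theta)\}.
\end{equation}
It is smooth at $y$, and its Hessian is the inverse of the covariance matrix of the tilted law, see \cite{BN}.

\subsection{Markov Chains and Their Paths}

Let $(X_n)_{n\ge0}$ be a Markov chain on a Borel set $E\subseteq\R^d$ with kernel $\Pi_x(dy)=p(x,y)\lambda(dy)$, where $\lambda$ is a probability on $E$. Denote by $P_{x_0,n}$ the law of $(X_1,\ldots,X_n)$ given $X_0=x_0$. For $\x=(x_0,\ldots,x_n)$, the Markovian path depth of \cite{FC} based on a multivariate depth $D$ is
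\begin{equation}\label{eq:FC}
D_\Pi(\x)=\Big(\prod_{i=1}^nD_{\Pi_{x_{i-1}}}(x_i)\Big)^{1/n}.
\end{equation}
We use two conditions, neither of which requires any continuity of $p$.

\begin{itemize}
\item[(A1)] {\sc (Bounded density)} The set $E$ is a convex body, $\lambda$ is the uniform law on $E$, and $\kappa^{-1}\le p\le\kappa$ for some $\kappa>1$.
\item[(A2)] {\sc (Controlled growth)} There is a measurable $V:E\to[0,\infty)$, bounded on bounded sets, such that $|\log p(x,y)|\le V(x)+V(y)$. In addition, either $V$ is the restriction of an affine function, or for each $x_0$ there are $\delta,B>0$ such that $\E_{x_0}\exp(\delta\sum_{i=1}^nV(X_i))\le e^{Bn}$ for all $n\ge1$.
\end{itemize}
Condition (A1) implies (A2), with $V$ constant.

\begin{example}\label{ex:queue}{\sc (Queuing system)}
Let $X_{n+1}=\max(0,X_n+W_n)$, where the $W_n$ are i.i.d.\ differences of independent exponential service and interarrival times, with rates $\alpha>\beta$. This is the queue used in the experiments of \cite{FC}. Take $E=[0,\infty)$ and $\lambda=\Pi_0$, which has an atom at $0$. The log-density of $W_n$ is $\alpha$-Lipschitz and $p(x,0)=e^{-\beta x}$, so (A2) holds with $V(x)=\alpha x$.
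\end{example}

\begin{example}\label{ex:ar}{\sc (Nonlinear time-series)}
Let $X_{n+1}=m(X_n)+s(X_n)\epsilon_{n+1}$ with i.i.d.\ standard Gaussian noise. Assume that $|m(x)|\le r|x|+C$ with $r<1$, and that $0<\inf s\le\sup s<\infty$. Then $\sum_{i\le n}X_i^2\le C_{x_0}\sum_{i\le n}(1+\epsilon_i^2)$, so (A2) holds with $\lambda=\mathcal N(0,1)$ and $V$ a multiple of $1+x^2$.
\end{example}

\section{Half-Space Depth of Markov Paths}\label{sec:main}

This section first relates the half-space depth of a path to an entropy, then splits this entropy over the transitions, and finally studies long paths.

\subsection{Path Depth and Transition Depths}

\begin{definition}[Half-space path depth]
For $\x=(x_0,\ldots,x_n)$ with $n\geq1$, set
\[
T_\Pi(\x)=\HD_{P_{x_0,n}}(x_1,\ldots,x_n),\qquad I(\x)=I_{P_{x_0,n}}(x_1,\ldots,x_n).
\]
By convention, $I(x_0)=0$.
\end{definition}

Under (A1), we call $\x$ an \textit{interior path} if $x_0\in E$ and $x_1,\ldots,x_n$ belong to the interior $E^\circ$. Every other path in $E$ has half-space depth zero. For an interior path, let $\theta\in\R^{nd}$ be the maximizer in \eqref{eq:cramer} for $R=P_{x_0,n}$, and set
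\[
\sigma^2(\x)=\langle\theta,\nabla^2\Lambda(\theta)\,\theta\rangle .
\]

\begin{theorem}\label{thm:sharp}{\sc (Sharp asymptotics)}
Assume (A1). There are a constant $C$ and a function $\omega$ with $\omega(s)\to0$ as $s\to\infty$, both depending only on $(d,\kappa)$, such that for every $n\ge1$ and every interior path $\x=(x_0,\ldots,x_n)$,
\begin{gather}
\frac1C\,\frac{e^{-I(\x)}}{1+\sigma(\x)}\ \le\ T_\Pi(\x)\ \le\ C\,\frac{e^{-I(\x)}}{1+\sigma(\x)},\label{eq:twosided}\\
\Big|\sqrt{2\pi}\,\sigma(\x)\,e^{I(\x)}\,T_\Pi(\x)-1\Big|\le\omega(\sigma(\x)),\label{eq:sharp}\\
C^{-1}\,\#\{1\le i\le n:\ I_\lambda(x_i)>C\}\ \le\ \sigma^2(\x)\ \le\ Cn.\label{eq:sigma}
\end{gather}
\end{theorem}

The density of $P_{x_0,n}$ may vary by a factor exponential in $n$, whereas the constants above do not depend on $n$. The non-convex minimization over directions that defines $T_\Pi$ is replaced by the single concave maximization \eqref{eq:cramer}.

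\begin{definition}[Transition depths]
Assume (A1). For an interior path, the depth of $x_n$ given its past is
\[
G(x_n\mid x_0^{n-1})=\exp\big(I(x_0^{n-1})-I(x_0^n)\big).
\]
The path depth of order $k\geq1$ is
\[
D^{(k)}_\Pi(\x)=\Big(\prod_{i=1}^nG\big(x_i\mid x_{\max(i-k,0)}^{i-1}\big)\Big)^{1/n}.
\]
\end{definition}

With this notation, \eqref{eq:sharp} is formula \eqref{eq:intro}. Observe that $D_\Pi^{(1)}$ is exactly the Markovian path depth \eqref{eq:FC} based on the entropic depth. The factorization of $e^{-I}$ is a telescoping identity. The next theorem gives it its content: the factors are depth functions, and they forget the past.

\begin{theorem}\label{thm:chain}{\sc (Chain rule with fading memory)}
Assume (A1). There are $C<\infty$ and $\rho\in(0,1)$, depending only on $(d,\kappa)$, such that the following assertions hold for every interior path $\x=(x_0,\ldots,x_n)$.
\begin{itemize}
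\item[(i)] The function $y\mapsto G(y\mid x_0^{n-1})$ is strictly log-concave on $E^\circ$, has maximum $1$ and tends to $0$ at the boundary. It lies between $\kappa^{-1}e^{-I_\lambda(y)}$ and $\kappa e^{-I_\lambda(y)}$.
\item[(ii)] For $1\le k\le n$,
\[
\big|\log G(x_n\mid x_0^{n-1})-\log G(x_n\mid x_{n-k}^{n-1})\big|\le C\rho^k.
\]
\item[(iii)] For every $k\ge1$,
\[
\Big|\log\frac{T_\Pi(\x)^{1/n}}{D_\Pi^{(k)}(\x)}\Big|\le C\rho^k+\frac{\log n+C}{2n}.
\]
\end{itemize}
\end{theorem}

These are bounds on relative errors, and they remain valid for arbitrarily outlying paths.

\subsection{Depth of Long Paths}

By Theorem \ref{thm:chain}, under (A1) the normalized depth $T_\Pi(x_0^n)^{1/n}$ has a positive limit along every periodic sequence in $E^\circ$. We examine this limit before turning to random paths.
\medskip

\noindent{\bf Main Properties.} One may hope that a suitable base depth in \eqref{eq:FC} would reproduce the limit exactly. The next result rules this out for analytic kernels on an interval, even if the base depth is tailored to the chain.

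\begin{theorem}\label{thm:rigid}{\sc (One step of memory is not enough)}
Let $E=[0,1]$, let $\lambda$ be uniform, and let $p$ be positive and real-analytic in a neighborhood of $[0,1]^2$. The following assertions are equivalent.
\begin{itemize}
\item[(i)] There is a function $\Delta:(0,1)^2\to[0,\infty)$ such that, for every periodic sequence in $(0,1)$, we have $T_\Pi(x_0^n)^{1/n}-\big(\prod_{i=1}^n\Delta(x_{i-1},x_i)\big)^{1/n}\to0$.
\item[(ii)] The law $\Pi_x$ does not depend on $x$.
\end{itemize}
\end{theorem}

This contrasts with two-state chains, whose entropy \eqref{eq:I} is a sum of nearest-neighbor terms \cite{Percus}. The restriction to $d=1$ is needed. If $E=[0,1]^2$ and $p(x,y)$ depends only on the first coordinate of $x$ and the second coordinate of $y$, the path splits into independent pairs and the analogue of (i) holds.

In fixed dimension, the half-space depth does not always determine the distribution \cite{Nagy}. Under (A1), its exponential rate along long paths does.

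\begin{proposition}\label{prop:ident}{\sc (Characterization of the kernel)}
Let $\Pi$ and $\Pi'$ satisfy (A1) on the same $E$. If $T_\Pi(x_0^n)^{1/n}$ and $T_{\Pi'}(x_0^n)^{1/n}$ have the same limit along every periodic sequence in $E^\circ$, then $p=p'$ almost everywhere.
\end{proposition}

\noindent{\bf Limit Theorems.} We first consider paths drawn from the chain itself.

\begin{proposition}\label{prop:clt}{\sc (Limit distribution)}
Assume (A1). There are $\gamma,\tau\in(0,\infty)$ such that, for every $x_0\in E$, we have $\P_{x_0}$-almost surely $T_\Pi(X_0^n)^{1/n}\to e^{-\gamma}$ and $\liminf_n\sigma^2(X_0^n)/n>0$. Moreover,
\[
\frac{-\log T_\Pi(X_0^n)-n\gamma}{\tau\sqrt n}\Rightarrow\mathcal N(0,1).
\]
\end{proposition}

In particular, \eqref{eq:intro} holds almost surely as $n\to\infty$. The existence of the rate is a more general phenomenon. Under (A2), define measures on $E^k$ by
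\[
R_k(dz)=e^{-V(z_1)-V(z_k)}\prod_{i=2}^kp(z_{i-1},z_i)\,\lambda^{\otimes k}(dz),\qquad\text{so that }R_1=e^{-2V}\lambda .
\]

\begin{theorem}\label{thm:smb}{\sc (Shannon--McMillan--Breiman theorem for depth)}
Assume (A2). Let $\mathbf Y=(Y_i)_{i\ge1}$ be a stationary ergodic sequence in $E$ such that $\E|\log\HD_{R_1}(Y_1)|<\infty$. Then $\gamma(\mathbf Y)=\lim_kk^{-1}\E I_{R_k}(Y_1^k)$ exists in $[0,\infty)$ and, for every $x_0\in E$, almost surely
\[
\lim_{n\to\infty}-\frac1n\log T_\Pi(x_0,Y_1,\ldots,Y_n)=\lim_{n\to\infty}\frac1nI(x_0,Y_1,\ldots,Y_n)=\gamma(\mathbf Y).
\]
\end{theorem}

When $E=\{0,1\}$, each path is a vertex of the cube and its half-space depth equals its probability, which explains the name. The integrability condition holds in Example \ref{ex:queue} if $\E Y_1<\infty$, and in Example \ref{ex:ar} if $\E Y_1^2<\infty$. In both examples the theorem applies to the stationary chain. It then applies to the chain started at $x_0$, since the law of $(X_i)_{i\geq1}$ is absolutely continuous w.r.t.\ the stationary one.

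\begin{example}{\sc (Linear autoregression)}
Take $m(x)=rx$ and $s\equiv1$ in Example \ref{ex:ar}. The innovations are an invertible affine function of the path, so $e^{-I/n}$ coincides with \eqref{eq:FC} for the entropic depth. Along the chain, $T_\Pi^{1/n}\to e^{-1/2}$. If \eqref{eq:FC} is based on the half-space depth instead, its limit is $1/(2e)$.
\end{example}

\noindent{\bf Computational issues.} For $R=P_{x_0,n}$, one backward and one forward pass through the kernel give $\Lambda(\theta)$ and $\nabla\Lambda(\theta)$. A gradient step in \eqref{eq:cramer} thus requires $2n$ applications of an integral operator on $E$, and no integration in dimension $nd$. Alternatively, $D_\Pi^{(k)}$ requires $2n$ concave maximizations in dimension at most $kd$. By Theorem \ref{thm:chain}, an order $k=O(\log(1/\varepsilon))$ gives $T_\Pi^{1/n}$ with relative error $\varepsilon+O(\log n/n)$.

\section{Application to Anomaly Detection}\label{sec:anomaly}

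\noindent{\bf Calibration of the score.} The normalized depth $T_\Pi^{1/n}$ can be used to compare paths of different lengths. Under (A1), consider the rule that flags a path when
\[
T_\Pi(\x)^{1/n}<\exp\big(-\gamma-\tau\,\Phi^{-1}(1-\alpha)/\sqrt n\big).
\]
By Proposition \ref{prop:clt}, its false alarm rate tends to $\alpha$. By Theorem \ref{thm:smb}, an anomalous regime $\mathbf Y$ as in that theorem is eventually flagged if $\gamma(\mathbf Y)>\gamma$, and eventually missed if $\gamma(\mathbf Y)<\gamma$. By Theorem \ref{thm:sharp}, the same is true when $T_\Pi$ is replaced by $e^{-I}$.
\medskip

\noindent{\bf Sampling versions.} The direct estimate of $T_\Pi$ is the half-space depth w.r.t.\ the empirical law of $M$ training paths. It is positive exactly on their convex hull. The rate $\gamma$ tells how many paths are needed before a normal path gets a nonzero score.

\begin{corollary}\label{cor:sample}{\sc (Sample size of the empirical depth)}
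Let $h(n,M)$ be the probability that a path with law $P_{x_0,n}$ has positive empirical depth w.r.t.\ $M$ further independent paths with that law.
\begin{itemize}
\item[(i)] Under (A1), if $\log M_n=n\gamma+s\tau\sqrt n+o(\sqrt n)$ with $s\in\R$, then $h(n,M_n)\to\Phi(s)$.
\item[(ii)] Under (A2), suppose that the chain has a stationary version satisfying the integrability condition of Theorem \ref{thm:smb}, with rate $\gamma$. If $n^{-1}\log M_n\to a$, then $h(n,M_n)\to0$ when $a<\gamma$ and $h(n,M_n)\to1$ when $a>\gamma$.
\end{itemize}
\end{corollary}

The plug-in strategy advocated in \cite{FC} avoids this exponential cost. Let $\hat\Pi$ be a kernel whose density satisfies $|\log\hat p-\log p|\le\eta$. The two path laws differ by a factor at most $e^{n\eta}$. Hence $T_{\hat\Pi}^{1/n}$ is within a factor $e^{\eta}$ of $T_\Pi^{1/n}$, and likewise for $e^{-I/n}$, simultaneously for all paths of all lengths.

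\section{Some Concluding Remarks and Perspectives}\label{sec:conclusion}

We have shown that the half-space depth of a Markov path is, up to an explicit prefactor, a product of transition depths with exponentially fading memory. This derives the geometric mean of \cite{FC} from Tukey's definition, identifies the base depth that goes with it, and supplies the corrections of higher order. Several questions remain. The sharp formula is proved only under (A1), and our argument gives no rate for $\omega$. Condition (A2) excludes forbidden transitions. We also have not treated volatilities that vanish at infinity, such as that of the ARCH model simulated in \cite{FC}. Finally, our results are theoretical, and the practical merits of the depths $D_\Pi^{(k)}$ have yet to be assessed.

\begin{thebibliography}{99}
\bibitem{BR} Bahadur, R.R., Ranga Rao, R.: On deviations of the sample mean. Ann. Math. Statist. \textbf{31} (1960)
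\bibitem{BN} Barndorff-Nielsen, O.: Information and Exponential Families in Statistical Theory. Wiley (1978)
\bibitem{BC} Brazitikos, S., Chasapis, G.: Sharp estimates for the Cram\'er transform of log-concave measures and geometric applications. Adv. Math. (2025)
\bibitem{BGP} Brazitikos, S., Giannopoulos, A., Pafis, M.: Threshold for the expected measure of random polytopes. Math. Ann. \textbf{388} (2024)
\bibitem{BP} Brazitikos, S., Pafis, M.: Discrete log-concavity and threshold phenomena for atomic measures. arXiv:2601.15444 (2026)
\bibitem{Breiman} Breiman, L.: Probability. Addison-Wesley (1968)
\bibitem{CC} Chakraborty, A., Chaudhuri, P.: On data depth in infinite dimensional spaces. Ann. Inst. Statist. Math. \textbf{66} (2014)
\bibitem{CT} Combes, J.M., Thomas, L.: Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. Comm. Math. Phys. \textbf{34} (1973)
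\bibitem{DK} Dembo, A., Kontoyiannis, I.: Source coding, large deviations, and approximate pattern matching. IEEE Trans. Inform. Theory \textbf{48} (2002)
\bibitem{DS} Dolgopyat, D., Sarig, O.: Local Limit Theorems for Inhomogeneous Markov Chains. Lecture Notes in Math. 2331, Springer (2023)
\bibitem{DGC} Dutta, S., Ghosh, A.K., Chaudhuri, P.: Some intriguing properties of Tukey's half-space depth. Bernoulli \textbf{17} (2011)
\bibitem{DFM} Dyer, M.E., F\"uredi, Z., McDiarmid, C.: Volumes spanned by random points in the hypercube. Random Structures Algorithms \textbf{3} (1992)
\bibitem{FC} Fern\'andez, C., Cl\'emen\c{c}on, S.: Anomaly detection based on Markov data: a statistical depth approach. arXiv:2406.16759 (2024)
\bibitem{FMW} Fradelizi, M., Madiman, M., Wang, L.: Optimal concentration of information content for log-concave densities. In: High Dimensional Probability VII. Birkh\"auser (2016)
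\bibitem{GG} Gatzouras, D., Giannopoulos, A.: Threshold for the volume spanned by random points with independent coordinates. Israel J. Math. \textbf{169} (2009)
\bibitem{HH} Hall, P., Heyde, C.C.: Martingale Limit Theory and Its Application. Academic Press (1980)
\bibitem{HLO} Hayakawa, S., Lyons, T., Oberhauser, H.: Estimating the probability that a given vector is in the convex hull of a random sample. Probab. Theory Related Fields \textbf{185} (2023). arXiv:2101.04250
\bibitem{JP} Johnson, D.S., Preparata, F.P.: The densest hemisphere problem. Theoret. Comput. Sci. \textbf{6} (1978)
\bibitem{KZ} Kuelbs, J., Zinn, J.: Concerns with functional depth. ALEA \textbf{10} (2013)
\bibitem{LV} Lov\'asz, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms \textbf{30} (2007)
\bibitem{Nagy} Nagy, S.: Halfspace depth does not characterize probability distributions. Statist. Papers \textbf{62} (2021)
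\bibitem{Pafis} Pafis, M.: Cram\'er transform, half-space depth and threshold phenomena for convex bodies. arXiv:2608.29972 (2026)
\bibitem{Percus} Percus, J.K.: One-dimensional Ising model in arbitrary external field. J. Stat. Phys. \textbf{16} (1977)
\bibitem{Tikh} Tikhomirov, A.N.: On the convergence rate in the central limit theorem for weakly dependent random variables. Theory Probab. Appl. \textbf{25} (1980)
\bibitem{Tukey} Tukey, J.W.: Mathematics and the picturing of data. In: Proc. International Congress of Mathematicians, vol. 2 (1975)
\end{thebibliography}

\appendix
\section*{Appendix}

Part \ref{app:lemmas} gathers the auxiliary estimates and Part \ref{app:proofs} proves the results stated in the article. Under (A1), the constants $c,C>0$ and $\rho\in(0,1)$, as well as those implied by $O(\cdot)$, depend only on $(d,\kappa)$ unless stated otherwise. They may change from line to line.

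\section{Technical Lemmas}\label{app:lemmas}

\subsection{Tilted Chains}

Assume (A1). We use two known facts on log-concave laws. A centered real log-concave variable $\eta$ with variance $1$ has a density bounded by $1$ and satisfies $\P(|\eta|>s)\le e^{1-s}$ \cite{LV}. If $Z$ has a log-concave density $f$ on $\R^d$, then $\Var(\log f(Z))\le d$ \cite{FMW}.

Fix $z_0=x_0$, $t\in[0,1]^n$ and $\theta=(\theta_1,\ldots,\theta_n)\in\R^{nd}$. Let $Z=(Z_1,\ldots,Z_n)$ have law
\begin{equation}\label{eq:Q}
Q(dz)\ \propto\ \prod_{i=1}^np(z_{i-1},z_i)^{t_i}\,e^{\langle\theta_i,z_i\rangle}\lambda(dz_i).
\end{equation}
Let $\lambda_i$ be the probability proportional to $e^{\langle\theta_i,\cdot\rangle}\lambda$. It is log-concave, and we denote its covariance matrix by $\Sigma_i$. Set
\[
\xi_i=\Sigma_i^{-1/2}(Z_i-\E Z_i),\qquad\Gamma=\Cov(\xi),\qquad\psi(b)=\E e^{\ii\langle b,\xi\rangle}\quad(b\in\R^{nd}).
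\]
We write $\Gamma_{ij}$ for the $d\times d$ blocks of $\Gamma$. The normalization by $\Sigma_i$ makes all the estimates below uniform in $\theta$.

\begin{lemma}\label{lem:mix}
The following assertions hold.
\begin{itemize}
\item[(a)] The law of $Z_i$, and its conditional law given all other coordinates, have densities in $[\kappa^{-4},\kappa^4]$ w.r.t.\ $\lambda_i$. Moreover $\E\|\xi_i\|^3\le C$.
\item[(b)] If $F$ is an integrable function of $Z_i,\ldots,Z_j$ and $k\ge1$, then
\[
\big|\E[F\mid Z_l:\ l\le i-k\text{ or }l\ge j+k]-\E F\big|\le C\rho^k\,\E|F|.
\]
\item[(c)] We have $c\,\mathrm{Id}\le\Gamma\le C\,\mathrm{Id}$ and $\|\Gamma_{ij}\|+\|(\Gamma^{-1})_{ij}\|\le C\rho^{|i-j|}$.
\item[(d)] We have $|\psi(b)|\le\exp\big(-c\sum_i\min(1,\|b_i\|^2)\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The conditional density of $Z_i$ w.r.t.\ $\lambda_i$ is proportional to a product of at most two factors in $[\kappa^{-1},\kappa]$. The marginal density is an average of conditional ones. The moment bound then follows from the log-concave tail bound.

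(b) Under $Q$, the sequence $Z$ is a Markov chain. Its transition density at step $i$ w.r.t.\ $\lambda_i$ is proportional to $y\mapsto p(z,y)^{t_i}\beta_i(y)$, where $\beta_n=1$ and $\beta_{i-1}(z)=\int p(z,y)^{t_i}\beta_i(y)\lambda_i(dy)$. Since $\sup\beta_i\le\kappa^2\inf\beta_i$, this density lies in $[\epsilon,1/\epsilon]$ with $\epsilon=\kappa^{-4}$. By Doeblin's contraction, a $k$-step density varies by at most $\epsilon^{-1}(1-\epsilon)^{k-1}$ with the starting point. Its ratio to the marginal density is therefore $1+O(\rho^k)$, and lies in $[\epsilon^2,\epsilon^{-2}]$.

Consider the three blocks $Z_1^{i-k}$, $Z_i^j$, $Z_{j+k}^n$, omitting empty ones. The density of their joint law w.r.t.\ the product of their laws is a product of at most two such ratios. Hence the conditional law of the middle block has density $1+O(\rho^k)$ w.r.t.\ its unconditional law.

(c) The decay of $\Gamma_{ij}$, and thus the upper bound on $\Gamma$, follow from (a) and (b). Given the even coordinates, the odd ones are independent, and by (a) each $\langle b_i,\xi_i\rangle$ has conditional variance at least $\kappa^{-4}\|b_i\|^2$. The same holds with the parities exchanged, so $\Var\langle b,\xi\rangle\ge c_0\|b\|^2$ with $c_0=\kappa^{-4}/2$.

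For the inverse we use the argument of \cite{CT}. Let $\Omega$ multiply the $i$-th block by $e^{si}$. If $|s|$ is a small enough constant, then
\[
\|\Omega\Gamma\Omega^{-1}-\Gamma\|\le C\sum_{k\ge1}\rho^k(e^{|s|k}-1)\le c_0/2.
\]
Hence $\|\Omega\Gamma^{-1}\Omega^{-1}\|\le2/c_0$. Taking both signs of $s$ gives $\|(\Gamma^{-1})_{ij}\|\le(2/c_0)e^{-|s||i-j|}$.

(d) Let $\eta,\eta'$ be i.i.d.\ real variables with variance $1$ and density at most $1$. Then $\eta-\eta'$ has density at most $1$ and lies in $[-2,2]$ with probability at least $1/2$. For $c$ small, the set of $v\in[-2,2]$ with $1-\cos(sv)<c\min(1,s^2)$ has length at most $1/4$, for all $s$. Thus
\[
1-|\E e^{\ii s\eta}|^2=\E[1-\cos(s(\eta-\eta'))]\ge(c/4)\min(1,s^2).
\]
By (a), the conditional law of $Z_i$ is a mixture giving weight $\kappa^{-4}$ to $\lambda_i$. So the conditional expectation of $e^{\ii\langle b_i,\xi_i\rangle}$ has modulus at most $1-c\min(1,\|b_i\|^2)$. Condition on the even coordinates, then on the odd ones, and take the geometric mean of the two bounds.\qed
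\end{proof}

The next lemma is a Gaussian integration by parts with a quadratic error. It is proved by the telescoping method of \cite{Tikh}. No coordinate of $b$ is required to be small.

\begin{lemma}\label{lem:stein}
For every $b\in\R^{nd}$,
\[
\sum_{j=1}^n\big\|\E[\xi_je^{\ii\langle b,\xi\rangle}]-\ii(\Gamma b)_j\psi(b)\big\|\le C\|b\|^2.
\]
\end{lemma}

\begin{proof}
Fix $j$. For $r\ge0$, put
\[
\Delta_r=\sum_{|k-j|=r}\langle b_k,\xi_k\rangle,\qquad\delta_r=\sum_{|k-j|=r}\|b_k\|,\qquad U_r=\sum_{l\ge r}\Delta_l,
\]
and let $\mathcal G_r$ be generated by the $Z_k$ with $|k-j|\ge r$. We have
\begin{equation}\label{eq:tele}
e^{\ii U_r}=1+\sum_{l\ge r}(e^{\ii\Delta_l}-1)e^{\ii U_{l+1}},
\end{equation}
and the term of index $l$ is $\mathcal G_l$-measurable. Let $m_r=\E[\xi_j\mid\mathcal G_r]$ and $F_r=m_r\Delta_r$. Then $m_0=\xi_j$, and $\|m_r\|\le C\rho^r$ for $r\ge1$ by Lemma \ref{lem:mix}(b). By the Markov property, $F_r$ is a function of the $Z_k$ with $|k-j|=r$. Also $\E\|F_r\|\le C\rho^r\delta_r$ and $\sum_r\E F_r=(\Gamma b)_j$.

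Using \eqref{eq:tele} with $r=0$ and a Taylor expansion, we get
\[
\E[\xi_je^{\ii U_0}]=\sum_r\E[m_r(e^{\ii\Delta_r}-1)e^{\ii U_{r+1}}]=\sum_r\big(\ii\,\E[F_re^{\ii U_{r+1}}]+O(\rho^r\delta_r^2)\big).
\]
By \eqref{eq:tele} and Lemma \ref{lem:mix}(b),
\[
\big\|\E[(F_r-\E F_r)e^{\ii U_{r+1}}]\big\|\le C\sum_{l>r}\rho^{l-r}\rho^r\delta_r\delta_l .
\]
Finally, $|\E e^{\ii U_{r+1}}-\psi(b)|\le C\sum_{l\le r}\delta_l$. The $j$-th term of the lemma is therefore at most
\[
C\sum_{r,l}\rho^{\max(r,l)}\delta_r\delta_l\le C\Big(\sum_r\rho^{r/2}\delta_r\Big)^2\le C\sum_k\rho^{|k-j|/2}\|b_k\|^2 .
\]
It remains to sum over $j$.\qed
\end{proof}

\subsection{Depth and Entropy for General Measures}

An intersection of half-spaces in the two factors is contained in the corresponding half-space of the product. Therefore
\begin{equation}\label{eq:super}
\HD_{R\otimes R'}(y,y')\ge\HD_R(y)\,\HD_{R'}(y').
\end{equation}

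\begin{lemma}\label{lem:prod}
Let $R$ be a nonzero measure on $\R^m$ with mass at most $1$.
\begin{itemize}
\item[(a)] We have $0\le I_R\le-\log\HD_R$.
\item[(b)] There are Borel functions $f_A\le-\log\HD_R$, decreasing to $I_R$ as $A\to\infty$, and constants $C_A$ such that, for all $N\geq1$ and $y_1,\ldots,y_N\in\R^m$,
\[
-\log\HD_{R^{\otimes N}}(y_1,\ldots,y_N)\le\sum_{j=1}^Nf_A(y_j)+C_A\sqrt N.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Jensen's inequality gives $I_R\ge0$. Let $0<\alpha<\HD_R(y)$, and let $R'$ be the restriction of $R$ to a ball so large that $\HD_{R'}(y)\ge\alpha$. The means of the probabilities with density at most $1/\alpha$ w.r.t.\ $R'$ form a convex set, which is compact by weak compactness in $L^2(R')$. This set meets every closed half-space having $y$ on its boundary, as one sees by conditioning $R'$ on that half-space. By separation it contains $y$, whence $I_R(y)\le\log(1/\alpha)$.

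(b) Let $\mathcal Q_A$ be the set of probabilities $Q$ carried by the centered ball of radius $A$, with $dQ/dR\le A$, and such that
\[
\E_Q\langle u,Z-\E_QZ\rangle^4\le A\,(\Var_Q\langle u,Z\rangle)^2\qquad\text{for all }u\in\R^m.
\]
Every admissible $Q$ belongs to some $\mathcal Q_A$, since all norms on a finite-dimensional space are equivalent. Let $I^A(y)$ be the infimum \eqref{eq:I} restricted to $\mathcal Q_A$. The densities of $\mathcal Q_A$ form a weakly compact subset of $L^2(R)$, on which $K(\cdot|R)$ is weakly lower semicontinuous. So $I^A$ is lower semicontinuous, and the infimum is attained when finite. Set $f_A=\min(I^A,-\log\HD_R)$. By (a), it decreases to $I_R$.

By \eqref{eq:super}, it suffices to prove the inequality when $f_A(y_j)=I^A(y_j)<\infty$ for all $j$. Let $Q$ be the product of the corresponding minimizers and let $U=\sum_j\langle u_j,Z_j-y_j\rangle$. Under $Q$, this variable is centered and $\E U^4\le(A+3)(\E U^2)^2$. H\"older's inequality gives $(\E|U|)^2\ge\E U^2/(A+3)$, while
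\[
(\E|U|)^2=4(\E U^+)^2\le4\,\E U^2\,Q(U>0).
\]
Hence $Q(U\ge0)\ge\eta:=1/(4A+12)$, which is also true if $U=0$ a.s.

The variable $\log(dQ/dR^{\otimes N})$ has mean $\sum_jf_A(y_j)$ and variance at most $N\sup_{0<q\le A}q\log^2q$. By Chebyshev's inequality, it exceeds its mean by $C'_A\sqrt N$ with probability at most $\eta/2$, for a suitable $C_A'$. Therefore
\[
R^{\otimes N}(U\ge0)\ge\frac\eta2\exp\Big(-\sum_jf_A(y_j)-C'_A\sqrt N\Big),
\]
whatever the direction $(u_1,\ldots,u_N)$.\qed
\end{proof}

\section{Technical Proofs}\label{app:proofs}

\noindent\textbf{Proof of Theorem \ref{thm:sharp}:}
Take $t=(1,\ldots,1)$ in \eqref{eq:Q} and choose $\theta$ such that $\E Z=x_1^n$. Set $a_i=\Sigma_i^{1/2}\theta_i$ and $S=\langle\theta,Z-x_1^n\rangle=\langle a,\xi\rangle$. Then $\sigma^2=\Var S$ and $dP_{x_0,n}/dQ=e^{-I(\x)-S}$. Consequently,
\begin{equation}\label{eq:change}
e^{I(\x)}T_\Pi(\x)=\inf_U\E[e^{-S};\,U\ge0],
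\end{equation}
where $U$ ranges over the nonzero linear forms in $\xi$. Up to an additive constant, $\langle\theta_i,\cdot\rangle$ is the log-density of $\lambda_i$, and its variance under $\lambda_i$ is $\|a_i\|^2$. Together with Lemma \ref{lem:mix}(c), this gives
\begin{equation}\label{eq:a}
\|a_i\|^2\le d,\qquad c\|a\|^2\le\sigma^2\le C\|a\|^2.
\end{equation}

\paragraph{Step 1: proof of \eqref{eq:sigma}.}
The upper bound follows from \eqref{eq:a}. Let $L$ be the function $\langle\theta_i,\cdot\rangle$ centered under $\lambda_i$, so that $d\lambda_i/d\lambda=e^L\int e^{-L}d\lambda_i$. If $\|a_i\|\le c_1$, a small absolute constant, the log-concave tail bound gives $\int e^{-L}d\lambda_i\le2$. The law of $Z_i$ has mean $x_i$ and density at most $\kappa^4$ w.r.t.\ $\lambda_i$. Using it in \eqref{eq:I} yields $I_\lambda(x_i)\le\log(2\kappa^4)+\kappa^4c_1$. Hence each index with $I_\lambda(x_i)>C$ contributes at least $c_1^2$ to $\|a\|^2$.

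\paragraph{Step 2: bounded values of $\sigma$.}
In what follows, sequences may involve varying $E$, $\Pi$, $n$ and $\x$, with $(d,\kappa)$ fixed. Let $W=\langle w,\xi\rangle$ have variance $1$. Then $c\le\|w\|\le C$, and Lemma \ref{lem:mix}(d) gives $|\E e^{\ii W}|\le e^{-c}$. Any sequence of such variables is uniformly integrable. It thus has a subsequence converging in law to a centered variable $W_\infty$ which is not a.s.\ zero. In particular $\P(W_\infty>0)>0$.

By the portmanteau theorem, it follows that $Q(U\ge0)\ge c$ uniformly. Jensen's inequality, applied conditionally on $\{U\ge0\}$, gives $\E[e^{-S};U\ge0]\ge ce^{-\sigma/c}$. Also $e^{I}T_\Pi\le1$ by Lemma \ref{lem:prod}(a). This proves \eqref{eq:twosided} on any bounded range of $\sigma$. Both \eqref{eq:twosided} and \eqref{eq:sharp} will follow once we show that $\sqrt{2\pi}\,\sigma$ times \eqref{eq:change} tends to $1$ along every sequence with $\sigma\to\infty$.

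\paragraph{Step 3: a joint local limit theorem.}
Let $\sigma\to\infty$. Let $W=\langle w,\xi\rangle$ satisfy $\Var W=1$, $\Cov(S,W)=0$ and $W\Rightarrow W_\infty$. The limit need not be Gaussian. Denoting laws by $\mathcal L$, we claim that
\begin{equation}\label{eq:llt}
\sqrt{2\pi}\,\sigma\,\mathcal L(S,W)\longrightarrow\mathrm{Leb}\otimes\mathcal L(W_\infty)\quad\text{vaguely on }\R^2.
\end{equation}
Put $\chi(r,v)=\psi(ra/\sigma+vw)$. Since $\langle a/\sigma,\Gamma(ra/\sigma+vw)\rangle=r$, Lemma \ref{lem:stein} and \eqref{eq:a} give
\[
\partial_r\chi(r,v)=-r\chi(r,v)+O\big((r^2+v^2)/\sigma\big).
\]
Integrating in $r$ shows that $\chi(r,v)\to e^{-r^2/2}\,\E e^{\ii vW_\infty}$ pointwise.

To dominate $\chi$, we use $\min(1,\|b+b'\|^2)\ge\frac12\min(1,\|b\|^2)-\|b'\|^2$. If $|r|\le B\sigma$, then $\|ra_i/\sigma\|\le B\sqrt d$ for all $i$. Lemma \ref{lem:mix}(d) and \eqref{eq:a} then yield, with $c_B>0$,
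\begin{equation}\label{eq:dom}
|\chi(r,v)|\le\exp(-c_Br^2+Cv^2)\qquad(|r|\le B\sigma).
\end{equation}
Let $h$ be continuous and integrable, with compactly supported Fourier transform $\hat h(s)=\int e^{-\ii sy}h(y)dy$. Fourier inversion and dominated convergence give
\begin{equation}\label{eq:fourier}
\sqrt{2\pi}\,\sigma\,\E[h(S)e^{\ii vW}]=\frac1{\sqrt{2\pi}}\int\hat h(r/\sigma)\chi(r,v)\,dr\longrightarrow\E e^{\ii vW_\infty}\int h .
\end{equation}
We conclude as in \cite[Chapter 10]{Breiman}. The function $g(y)=(\sin^2y+\sin^2(\sqrt2y))/y^2$ is of the above type and is everywhere positive. Apply \eqref{eq:fourier} to $h(y)=e^{\ii sy}g(y)$ for each $s$. By L\'evy's continuity theorem, the measures in \eqref{eq:llt} converge weakly after multiplication by $g(y)$. This proves \eqref{eq:llt}, and also that $\sqrt{2\pi}\,\sigma\mathcal L(S)\to\mathrm{Leb}$ vaguely.

\paragraph{Step 4: upper bound.}
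The identity in \eqref{eq:fourier}, applied with $v=0$ to the translates of $g$, and the bound \eqref{eq:dom} give $\sup_y\sigma\,Q(y\le S\le y+1)\le C$. Hence
\[
\sqrt{2\pi}\,\sigma\,\E[e^{-S};S\ge0]\to\int_0^\infty e^{-y}dy=1.
\]
Taking $U=S$ in \eqref{eq:change} gives the required upper bound.

\paragraph{Step 5: lower bound in all directions.}
Take any sequence of nonzero linear forms $U$. After multiplication by a positive scalar, we can write $U=\alpha S+\beta W$, where $\alpha^2+\beta^2=1$, $\Var W=1$ and $\Cov(S,W)=0$. If $U$ is proportional to $S$, any such $W$ will do, and one exists since $n\to\infty$. Passing to a subsequence, we may assume that $(\alpha,\beta)\to(\alpha_\infty,\beta_\infty)$ and $W\Rightarrow W_\infty$.

Each compact subset of the open half-plane $\{(y,z):\alpha_\infty y+\beta_\infty z>0\}$ is eventually contained in $\{\alpha y+\beta z\ge0\}$. By \eqref{eq:llt},
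\[
\liminf\sqrt{2\pi}\,\sigma\,\E[e^{-S};U\ge0]\ \ge\ \E\int_\R e^{-y}\,\mathbb I\{\alpha_\infty y+\beta_\infty W_\infty>0\}\,dy .
\]
If $\alpha_\infty>0$, the right-hand side equals $\E\exp(\beta_\infty W_\infty/\alpha_\infty)$, which is at least $1$ because $W_\infty$ is centered. If $\alpha_\infty<0$, it is infinite. If $\alpha_\infty=0$, it is infinite too, since $W_\infty$ takes both signs by Step 2. Applying this to near-minimizers of \eqref{eq:change} completes the proof.\qed
\medskip

\noindent\textbf{Proof of Theorem \ref{thm:chain}:}
Write $\phi(x_0^n)=I(x_0^n)-I(x_0^{n-1})=-\log G(x_n\mid x_0^{n-1})$. The idea is to switch off transitions continuously while keeping the mean fixed. For $t\in[0,1]^n$, let $F(t)$ be the Cram\'er transform at $x_1^n$ of the measure $\prod_ip(z_{i-1},z_i)^{t_i}\lambda(dz_i)$. By the implicit function theorem, the maximizer $\theta(t)$ in \eqref{eq:cramer} is smooth in $t$. Let $Z$ have the corresponding law \eqref{eq:Q} and put $\ell_i=\log p(Z_{i-1},Z_i)$. Differentiating \eqref{eq:cramer} and the constraint $\E Z=x_1^n$, we find
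\[
\partial_iF=-\E\ell_i,\qquad
\partial_i\partial_jF=-\Cov(\ell_i,\ell_j)+\Cov(\ell_i,\xi)\,\Gamma^{-1}\Cov(\xi,\ell_j).
\]
We have $|\ell_i|\le\log\kappa$. By Lemma \ref{lem:mix}, $\Cov(\ell_i,\ell_j)$, $\Cov(\ell_i,\xi_j)$ and $(\Gamma^{-1})_{ij}$ are all $O(\rho^{|i-j|})$. After increasing $\rho<1$, we obtain
\begin{equation}\label{eq:hess}
|\partial_iF|\le\log\kappa,\qquad|\partial_i\partial_jF|\le C\rho^{|i-j|}\qquad\text{on }[0,1]^n.
\end{equation}
Let $\mathbf1=(1,\ldots,1)$ and let $(e_i)$ be the canonical basis of $\R^n$. The Cram\'er transform is additive over product measures, so $F(\mathbf1-e_n)=I(x_0^{n-1})+I_\lambda(x_n)$. Hence
\begin{equation}\label{eq:phi}
\phi(x_0^n)=I_\lambda(x_n)+F(\mathbf1)-F(\mathbf1-e_n).
\end{equation}

\paragraph{Assertion (i):}
By \eqref{eq:hess} and \eqref{eq:phi}, $|\phi(x_0^n)-I_\lambda(x_n)|\le\log\kappa$. The Cram\'er transform of $\lambda$ is lower semicontinuous on $\R^d$. It is infinite on $\partial E$, as one sees by letting $\theta$ tend to infinity along an outer normal. So $I_\lambda\to\infty$ at the boundary. Strict convexity of $\phi$ in $x_n$ follows from that of $I$. Taking a marginal does not increase relative entropy, so $\phi\ge0$. Finally, extend the optimal law for $x_0^{n-1}$ by one step of $\Pi$. This leaves its relative entropy unchanged, so $\phi$ vanishes at the mean of the added coordinate.

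\paragraph{Assertion (ii):}
For $k=1$ it follows from (i). For $k\ge2$, set $j=n-k+1$. By \eqref{eq:hess} and \eqref{eq:phi},
\[
\phi(x_0^n)=I_\lambda(x_n)+\big[F(\mathbf1-e_j)-F(\mathbf1-e_j-e_n)\big]+O(\rho^k).
\]
When $t_j=0$, the measure is the product of a measure on the coordinates before $j$ and a measure on the coordinates $j,\ldots,n$. The contribution of the first factor cancels in the bracket. What remains depends only on $x_j^n$, and is the same when the argument is applied to the path $x_{n-k}^n$. Thus $\phi(x_0^n)-\phi(x_{n-k}^n)=O(\rho^k)$.

\paragraph{Assertion (iii):}
Theorem \ref{thm:sharp} gives
\begin{equation}\label{eq:log}
|\log T_\Pi(\x)+I(\x)|\le\tfrac12\log n+C.
\end{equation}
Apply (ii) to each term of $I(\x)=\sum_i\phi(x_0^i)$.\qed
\medskip

We record a consequence used in the next three proofs. For a two-sided sequence in $E^\circ$, the limit $\phi_\infty(x_{-\infty}^i)=\lim_k\phi(x_{i-k}^i)$ exists, and
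\begin{equation}\label{eq:inf}
|\phi_\infty(x_{-\infty}^i)-\phi(x_{i-k}^i)|\le C\rho^k,\qquad\Big|I(x_0^n)-\sum_{i=1}^n\phi_\infty(x_{-\infty}^i)\Big|\le C.
\end{equation}
If the sequence has period $N$, it follows from \eqref{eq:log} that
\begin{equation}\label{eq:per}
\lim_n-\frac1n\log T_\Pi(x_0^n)=\frac1N\sum_{i=1}^N\phi_\infty(x_{-\infty}^i).
\end{equation}
We also recall that, by Doeblin's argument, the chain has a unique invariant law $\mu$, and the law of $X_j$ given $X_0$ has density $1+O(\rho^j)$ w.r.t.\ $\mu$ for $j\geq1$.
\medskip

\noindent\textbf{Proof of Theorem \ref{thm:rigid}:}
If (ii) holds, $I$ is additive and \eqref{eq:log} gives (i) with $\Delta(x,y)=e^{-I_{\Pi_x}(y)}$. Conversely, assume (i). Every pair of points occurs in a periodic sequence, so $\Delta>0$ by \eqref{eq:per}. With $g=-\log\Delta$, every sequence of period $N$ satisfies
\begin{equation}\label{eq:coh}
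\sum_{i=1}^N\phi_\infty(x_{-\infty}^i)=\sum_{i=1}^Ng(x_{i-1},x_i).
\end{equation}

\paragraph{Step 1: reduction to three states.}
Take $N=3j$, with $x_1,\ldots,x_{2j}$ arbitrary and $x_{2j+1}=\dots=x_{3j}=1/2$. Then $x_{1-j}=\dots=x_0=1/2$. By \eqref{eq:inf}, up to an error $O(\rho^j)$, the $i$-th term on the left of \eqref{eq:coh} is a function of $x_1^j$ if $i\le j$, equals $\phi(x_0^i)$ if $j<i\le2j$, and is a function of $x_j^{2j}$ if $i>2j$. Hence there are functions $A_j,B_j$ such that, uniformly,
\[
I(x_0^{2j})=A_j(x_1^j)+B_j(x_j^{2j})+O(j\rho^j).
\]
Take the infimum over all coordinates other than $x_{j-1},x_j,x_{j+1}$. By \eqref{eq:I}, the left-hand side becomes the Cram\'er transform of the law of $(X_{j-1},X_j,X_{j+1})$. This is within $O(\rho^j)$ of the Cram\'er transform $J$ of three consecutive states of the stationary chain. Therefore $J(u,v,w)$ is a uniform limit of functions of the form $A(u,v)+B(v,w)$, and $\partial_u\partial_wJ=0$.

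The Hessian of $J$ is an inverse covariance matrix. So for every tilt $(\theta_1,\theta_2,\theta_3)$ of the stationary triple, the tilted vector $(Z_1,Z_2,Z_3)$ satisfies
\[
\Cov(Z_1,Z_3)\Var Z_2=\Cov(Z_1,Z_2)\Cov(Z_2,Z_3).
\]
Let $f(z)=\E[Z_1\mid Z_2=z]$, which depends only on $\theta_1$, and $h(z)=\E[Z_3\mid Z_2=z]$, which depends only on $\theta_3$. Both are analytic on $[0,1]$. By the Markov property,
\begin{equation}\label{eq:pcov}
\Cov(f(Z_2),h(Z_2))\Var Z_2=\Cov(f(Z_2),Z_2)\Cov(Z_2,h(Z_2)).
\end{equation}

\paragraph{Step 2: one of $f$ and $h$ is affine.}
Identity \eqref{eq:pcov} is preserved when affine functions are subtracted from $f$ and $h$, and when these are rescaled. If neither is affine, we may thus assume that $f(z)\sim z^r$ and $h(z)\sim z^s$ as $z\to0$, with integers $r,s\ge2$. The density of $Z_2$ is proportional to $e^{\theta_2z}$ times a positive continuous function not depending on $\theta_2$. As $\theta_2\to-\infty$, the variable $|\theta_2|Z_2$ converges, with all its moments, to a standard exponential variable. Multiplying \eqref{eq:pcov} by $|\theta_2|^{r+s+2}$ and passing to the limit gives
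\[
(r+s)!-r!\,s!=(r\cdot r!)(s\cdot s!),\qquad\text{that is}\qquad\binom{r+s}r=1+rs.
\]
But $\binom{r+s}r=\sum_k\binom rk\binom sk\ge2+rs$, a contradiction.

\paragraph{Step 3: conclusion.}
Since $\theta_1$ and $\theta_3$ vary independently, either $h$ is affine for all $\theta_3$, or $f$ is affine for all $\theta_1$. In the first case, let $M_z(\theta)=\int e^{\theta y}\Pi_z(dy)$, an entire function of exponential type. Then $h(z)=M_z'(\theta_3)/M_z(\theta_3)$, so
\[
M_z'/M_z=(1-z)M_0'/M_0+zM_1'/M_1
\]
on $\R$, and hence as meromorphic functions. The residues of the left-hand side are integers for every $z\in[0,1]$. Thus $M_0$ and $M_1$ have the same zeros with the same multiplicities. By Hadamard's theorem, $M_1(\theta)=e^{b\theta}M_0(\theta)$ for some real $b$, so $\Pi_1$ is the translate of $\Pi_0$ by $b$. Both have support $[0,1]$, whence $b=0$ and $M_z=M_0$ for all $z$.

In the second case, the same argument applies to the time-reversed kernel. It shows that consecutive states of the stationary chain are independent, which again gives (ii) by continuity of $p$.\qed
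\medskip

\noindent\textbf{Proof of Proposition \ref{prop:ident}:}
Let primes denote the quantities associated with $\Pi'$. Extend any $x_1^n\in(E^\circ)^n$ periodically and apply \eqref{eq:per} and \eqref{eq:inf} to both kernels. A change of initial state modifies $I$ by at most $2\log\kappa$. We obtain $|I(\x)-I'(\x)|\le C$ for all interior paths. By Legendre duality, the log-Laplace transforms of $P_{x_0,n}$ and $P'_{x_0,n}$ differ by at most $C$, for all $n$ and $\theta$.

Let $\theta$ consist of $N$ repetitions of the block $(0,\ldots,0,u,v)$, with $j$ zeros and $u,v\in\R^d$. By the Markov property,
\[
\Lambda(\theta)=N\big(\log\E_\mu e^{\langle u,X_0\rangle+\langle v,X_1\rangle}+O(\rho^j)\big),
\]
and similarly for $\Pi'$. Let $N\to\infty$ and then $j\to\infty$. The stationary laws of $(X_0,X_1)$ have the same Laplace transform. They coincide, so $p=p'$ a.e.\qed
\medskip

\noindent\textbf{Proof of Proposition \ref{prop:clt}:}
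Place the origin at the barycenter of $E$. If $y\in(1-\delta)E$, the uniform law on $y+\delta E\subseteq E$ has mean $y$. Thus $I_\lambda\le d\log(1/\delta)$ outside a set of $\lambda$-measure at most $d\delta$, and $I_\lambda\in L^2(\lambda)$. On the other hand, $I_\lambda$ is essentially unbounded, since it tends to infinity at the boundary. Recall that $d\mu/d\lambda\in[\kappa^{-1},\kappa]$.

Consider the two-sided stationary chain with its natural filtration $(\mathcal F_i)$. Put $\phi_i=\phi_\infty(X_{-\infty}^i)$ and $\gamma=\E\phi_0$. We have $\phi_i\ge0$ and $\phi_i=I_\lambda(X_i)+O(1)$, so $\gamma\in(0,\infty)$. The two almost sure assertions follow from the ergodic theorem, together with \eqref{eq:log}, \eqref{eq:inf} and \eqref{eq:sigma}.

For the limit law we use Gordin's martingale approximation \cite[Chapter 5]{HH}. For $i\ge1$, the variable $\phi_i$ is within $C\rho^{i/2}$ of a function of $X_{\lceil i/2\rceil},\ldots,X_i$. Hence $|\E[\phi_i\mid\mathcal F_0]-\gamma|\le C\rho^{i/2}$, and $H_i=\sum_{j>i}\E[\phi_j-\gamma\mid\mathcal F_i]$ is bounded. The variables
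\[
\zeta_i=\phi_i-\gamma+H_i-H_{i-1}
\]
are stationary ergodic martingale differences. Since $\zeta_i=I_\lambda(X_i)+O(1)$, we have $\tau^2:=\E\zeta_0^2\in(0,\infty)$. By \eqref{eq:log} and \eqref{eq:inf},
\[
-\log T_\Pi(X_0^n)=n\gamma+\sum_{i=1}^n\zeta_i+O(1+\log n),
\]
and the martingale central limit theorem applies.

Finally, the chain started at $x_0$ can be coupled with the stationary one so that they coincide from some finite time on. By Theorem \ref{thm:chain}(ii), the difference between their values of $I$ then stays almost surely bounded. All the assertions carry over.\qed
\medskip

\noindent\textbf{Proof of Theorem \ref{thm:smb}:}
We use a blocking argument, in the spirit of the equipartition theorems of lossy source coding \cite{DK}. Write $T_n$ and $I_n$ for the values of $T_\Pi$ and $I$ at $(x_0,Y_1,\ldots,Y_n)$. Put $L=-\log\HD_{R_1}$ and $\gamma_k=k^{-1}\E I_{R_k}(Y_1^k)$. The measures $R_k$ have mass at most $1$, and (A2) gives
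\begin{equation}\label{eq:R}
R_{k+l}\ge R_k\otimes R_l,\qquad P_{x_0,n}\ge e^{-V(x_0)}R_n.
\end{equation}
By \eqref{eq:super} and Lemma \ref{lem:prod}(a), $0\le I_{R_k}(y_1^k)\le-\log\HD_{R_k}(y_1^k)\le\sum_{i\le k}L(y_i)$. In particular $\gamma_k<\infty$.

\paragraph{Lower bound on the depth:}
Fix $k$, and let $f_A$ be given by Lemma \ref{lem:prod}(b) for $R_k$. For each $r\in\{0,\ldots,k-1\}$, split $\{1,\ldots,n\}$ into $r$ singletons, then blocks of length $k$, then fewer than $k$ singletons. Apply \eqref{eq:R}, \eqref{eq:super} and Lemma \ref{lem:prod}(b), and average over $r$. For $n>2k$, this gives
\[
-\log T_n\le V(x_0)+\frac1k\sum_{i=0}^{n-k}f_A(Y_{i+1}^{i+k})+\sum_{i=1}^k\big(L(Y_i)+L(Y_{n+1-i})\big)+C_A\sqrt n .
\]
Since $L(Y_1)$ is integrable, $L(Y_n)/n\to0$ a.s. Divide by $n$, apply the ergodic theorem, and let $A\to\infty$ using dominated convergence. Almost surely,
\begin{equation}\label{eq:up}
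\limsup_n\frac{I_n}n\le\limsup_n\frac{-\log T_n}n\le\gamma_k\qquad\text{for all }k.
\end{equation}

\paragraph{Control of $V$:}
Let $Q$ be admissible for $P_{x_0,n}$, with mean $Y_1^n$ and $K(Q|P_{x_0,n})\le I_n+1$. We claim that there is a deterministic $C_0$ such that, almost surely for $n$ large,
\begin{equation}\label{eq:V}
\sum_{i=1}^n\E_QV(Z_i)\le C_0n.
\end{equation}
If $V$ is affine, the sum equals $\sum_iV(Y_i)$. The set $\{V\ge V(y)\}$ is then a half-space or the whole space, and its $R_1$-measure is at most $e^{-2V(y)}$. So $V\le L/2$, and the ergodic theorem applies. In the other case of (A2), the entropy inequality gives $\delta\sum_i\E_QV(Z_i)\le K(Q|P_{x_0,n})+Bn$, and we use \eqref{eq:up} with $k=1$.

\paragraph{Lower bound on the entropy:}
Fix $k$ and a residue $r$ modulo $k$. Cut $\{1,\ldots,n\}$ between $i$ and $i+1$ for every $1\le i<n$ with $i\equiv r$. Let $R$ be the following product measure over the blocks. The first block carries the law of the chain issued from $x_0$. The last carries the law of the chain whose first state has law $\lambda$. Each other block carries $R_k$. By (A2),
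\[
\log\frac{dP_{x_0,n}}{dR}(z)\le2\sum_{i<n,\ i\equiv r}\big(V(z_i)+V(z_{i+1})\big).
\]
The entropy $K(Q|R)$ is at least the sum of the relative entropies of the block marginals of $Q$. Those of the two end blocks are nonnegative. The other marginals are admissible for $R_k$, because $V$ is bounded on bounded sets, and their means are the corresponding blocks of $Y_1^n$. Averaging over $r$ and using \eqref{eq:V}, we get
\[
\frac1k\sum_{i=1}^{n-k-1}I_{R_k}(Y_{i+1}^{i+k})\le I_n+1+\frac{4C_0n}k .
\]
Hence $\liminf_nI_n/n\ge\gamma_k-4C_0/k$ a.s., for all $k$. Together with \eqref{eq:up}, this shows that $\gamma_k$ converges, and that $I_n/n$ and $-n^{-1}\log T_n$ tend to its limit.\qed
\medskip

\noindent\textbf{Proof of Corollary \ref{cor:sample}:}
Condition on the test path and let $T$ be its depth. If the path lies in the convex hull of the training paths, then every closed half-space containing it contains one of them. The conditional probability of this event is thus at most $MT$. Conversely, by \cite[Theorem 14]{HLO}, a point of $\R^m$ with half-space depth $T$ lies in the convex hull of $M\ge3m/T$ independent samples with probability greater than $1-2^{-m}$. With $m=nd$, we obtain
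\[
(1-2^{-nd})\,\P_{x_0}\big(M\,T_\Pi(X_0^n)\ge3nd\big)\le h(n,M)\le\E_{x_0}\min\big(1,M\,T_\Pi(X_0^n)\big).
\]
Assertion (i) follows from Proposition \ref{prop:clt}. For (ii), the positivity of $p$ implies that the stationary chain is ergodic, and that the law of $(X_i)_{i\ge1}$ under $\P_{x_0}$ is absolutely continuous w.r.t.\ its law. Theorem \ref{thm:smb} then gives $-n^{-1}\log T_\Pi(X_0^n)\to\gamma$ a.s., and the result follows.\qed

\end{document}
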